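# A Short Drift Proof of Asymptotic Optimality for Change Detection with Unnormalized Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns quickest change detection when the pre- and post-change densities are known only up to normalizing constants. Adibi, Kulkarni, Poor, Banerjee, and Tarokh proposed the Log-Partition Approximation Cumulative Sum (LPA-CUSUM) algorithm for this problem. Their main theorem states that averaging $i$ estimates of the log-ratio of the constants at each step costs about $\sigma^2/(2i)$ in the Kullback–Leibler detection rate, where $\sigma^2$ is the variance of one estimate.

We give a short, self-contained proof of this theorem. The false alarm bound and both sides of the delay formula follow from one telescoping inequality, applied to three explicit functions. The choice of the scaling parameter follows from two one-variable limits. No law of large numbers, maximal inequality, or renewal theorem is used. The original argument implicitly requires an exponential moment of the estimator. We state the weakest such condition and show that it is necessary.

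## 1 INTRODUCTION

The Cumulative Sum (CUSUM) algorithm (Page, 1954) detects a change in a data stream by accumulating log-likelihood ratios. For energy-based models, these ratios contain an unknown additive constant. The LPA-CUSUM algorithm of Adibi et al. (2025) replaces the constant by a fresh unbiased estimate at each step. It compensates for the added noise by multiplying each increment by a factor $\gamma$.

Their main result, Theorem 3, specifies a factor close to one that preserves false alarm control, and gives the resulting delay. It rests on a false alarm bound (their Theorem 1) and a delay formula (their Theorem 2). We prove all three from the definitions and keep their numbering.

Our contributions are the following:

- We derive the false alarm and delay results from a single drift inequality. This replaces the original excursion-counting and blocking arguments. It also supplies the lower half of the delay formula, for which the original proof gives no argument.
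- We justify the choice of $\gamma$ by factoring one expectation. This replaces a two-variable Taylor expansion and a derivative calculation along a curve.
- We identify exactly which estimators satisfy the main theorem. Finite variance alone does not suffice.
- We obtain delay bounds at finite thresholds. They give asymptotic optimality whenever $i$ tends to infinity with the threshold, however slowly.

## 2 RELATED WORKS

### 2.1 Change Detection

The minimax delay criteria are due to Lorden (1971) and Pollak (1985), and CUSUM is asymptotically optimal for both (Lorden, 1971; Lai, 1998). For unnormalized models, Wu et al. (2023) scaled a score-based increment so that its exponential has pre-change mean at most one. Adibi et al. (2025) impose the same condition.

A short route from this condition to a false alarm bound is already known. One compares CUSUM with the Shiryaev–Roberts statistic, as in the e-detector framework of Shin et al. (2024). Our proof of Theorem 1 is a one-step version of that argument, and we claim no novelty for it. The reduction of the worst-case delay to a change at time one is Lorden's.

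Existing delay analyses use more machinery. Flynn and Yoo (2019) obtain an upper bound from the overshoot inequality of Lorden (1970), which requires a second moment of the positive part of the increment. Adibi et al. (2026) give two-sided bounds for a related detector, assuming a finite second moment, a bounded mean overshoot, and an integrable minimum of the random walk. These results have smaller remainders than ours, but a finite Kullback–Leibler divergence guarantees only a first moment. In that generality, the standard route is the elementary renewal theorem (see Gut, 2009), whose usual proof combines the strong law, Fatou's lemma, truncation, and Wald's identity. One must then compare CUSUM with the unreflected walk. Our argument works with the CUSUM recursion directly.

### 2.2 Drift Analysis

Lemma 1 is a standard consequence of Dynkin's formula (Meyn and Tweedie, 1993), and a version of the additive drift theorem of He and Yao (see Lengler, 2017). We include its proof. Our test function for the upper delay bound encodes the usual truncation from renewal theory. For the lower bound we use the familiar smoothing $\sqrt{z^2+a^2}$ of $|z|$, which removes the need to estimate the effect of reflection at zero. We have not seen it used for this purpose.

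## 3 PROBLEM FORMULATION

The observations $X_1,X_2,\dots$ are independent. They have density $P_0$ before an unknown time $\nu\ge1$, and density $P_1$ from time $\nu$ on. We write $\mathbb E_\nu$ for expectation in this model and $\mathbb E_0$ for expectation when no change occurs. Let $\mathcal F_n$ be generated by the observations and the algorithm's random draws up to time $n$.

A stopping time $T$ must satisfy the false alarm constraint $\mathbb E_0[T]\ge h$, where $h>1$. Its delay is measured by

$$
L_{\rm WADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],
\qquad
L_{\rm CADD}(T)=\sup_{\nu\ge1}\mathbb E_\nu[T-\nu\mid T\ge\nu].
$$

We use the abbreviations

$$
b=\log h,\qquad \ell=\log\frac{P_1(X_1)}{P_0(X_1)},\qquad D=\mathbb D_{\rm KL}(P_1,P_0)=\mathbb E_1[\ell].
$$

We assume $0<D<\infty$, as the formulas of the main theorem require. Since $\mathbb E_1[e^{-\ell}]\le1$, the variable $\ell$ is integrable under $\mathbb E_1$. Before the change it may equal $-\infty$, and we set $e^{-\infty}=0$ and $(-\infty)^+=0$.

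Only the unnormalized densities $\tilde P_j=Z_jP_j$, $j=0,1$, can be evaluated. An oracle supplies independent copies of a random variable $Y$, independently of the data. It has mean $\theta=\log(Z_0/Z_1)$ and variance $\sigma^2<\infty$. We write

$$
W=Y-\theta,\qquad M(s)=\mathbb E[e^{sW}]\in(0,\infty].
$$

## 4 THE LPA-CUSUM ALGORITHM

The algorithm of Adibi et al. (2025) has a factor $\gamma>0$ and a sample size $i\ge1$. At time $n$ it averages $i$ new oracle outputs to obtain $T_{i,n}$, and forms the increment

$$
U_n=\gamma\left(\log\frac{\tilde P_1(X_n)}{\tilde P_0(X_n)}+T_{i,n}\right)
=\gamma\left(\log\frac{P_1(X_n)}{P_0(X_n)}+T_{i,n}-\theta\right).
$$

The statistic and the alarm time are

$$
Z(0)=0,\qquad Z(n)=(Z(n-1)+U_n)^+,\qquad \tau=\inf\{n\ge1:Z(n)\ge b\}.
$$

Write $U=U_1$. The increments are i.i.d. under each of $\mathbb E_0$ and $\mathbb E_1$. Under $\mathbb E_1$ they are integrable, with mean $\mu=\gamma D>0$.

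## 5 THEORETICAL ANALYSIS

This section states the results. The proofs are in the supplementary materials, where Sections A–D contain the entire proof of the main theorem.

### 5.1 A Drift Inequality

The following lemma is our only tool for estimating the mean of $\tau$.

**Lemma 1.** *Let the increments be i.i.d. Suppose that a measurable function $f:[0,\infty)\to[0,\infty)$ and a real constant $c\ne0$ satisfy*

$$
\mathbb E\big[f((z+U)^+)\big]\le f(z)+c\qquad\text{for }0\le z<b.
$$

*Then*

$$
\inf_{z\ge b}f(z)\le f(0)+c\,\mathbb E[\tau].
$$

A positive $c$ bounds $\mathbb E[\tau]$ from below. A negative $c$ bounds it from above, and in particular shows that it is finite.

### 5.2 Controlling the False Alarm

The test function $e^z\mathbf 1\{z>0\}$ gives the average run length.

**Theorem 1.** *If $\mathbb E_0[e^U]\le1$, then $\mathbb E_0[\tau]\ge e^b=h$.*

Adibi et al. (2025) write this bound as $e^h$, because their proof uses the letter $h$ for the threshold $b$.

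### 5.3 Delay Analysis

For $a>0$, define

$$
\rho_a(u)=\min\{2|u|,\,u^2/a\},\qquad r_a=\mathbb E_1[\rho_a(U)].
$$

The test functions $\sqrt{z^2+a^2}$ and $(b+a-z)^+$ give matching bounds on the delay.

**Theorem 2.** *For all $\gamma>0$ and $i\ge1$, we have $L_{\rm WADD}(\tau)=L_{\rm CADD}(\tau)+1=\mathbb E_1[\tau]$. Whenever $r_a<\mu$,*

$$
\frac{b-a}{\mu+r_a}\le\mathbb E_1[\tau]\le\frac{b+a}{\mu-r_a}.\tag{1}
$$

*Consequently, as $h\to\infty$,*

$$
L_{\rm WADD}(\tau)\sim L_{\rm CADD}(\tau)\sim\frac{\log h}{\gamma D}.
$$

The delay therefore exceeds that of exact CUSUM by the asymptotic factor $1/\gamma$. It remains to find how close to one $\gamma$ can be under the hypothesis of Theorem 1.

### 5.4 Number of Oracle Samples

The original proof differentiates $M$ near zero, so it presupposes at least the following condition:

$$
M(s_0)<\infty\quad\text{for some }s_0>0.\tag{A}
$$

We can now state the main theorem.

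**Theorem 3.** *Fix $\epsilon>0$ and take*

$$
\gamma=\gamma_0=1-\frac{\sigma^2+2\epsilon}{2iD}.
$$

*(a) If (A) holds, then for all sufficiently large $i$,*

$$
\mathbb E_0\left[\exp\left(\gamma_0\log\frac{P_1(X_n)}{P_0(X_n)}+\gamma_0T_{i,n}-\gamma_0\log\frac{Z_0}{Z_1}\right)\right]\le1,\tag{2}
$$

*and hence $\mathbb E_0[\tau]\ge h$ for every $h>1$.*

*(b) For every $i$ with $\gamma_0>0$, as $h\to\infty$,*

$$
L_{\rm WADD}(\tau)\sim L_{\rm CADD}(\tau)\sim\frac{\log h}{D-\frac{\sigma^2+2\epsilon}{2i}}.\tag{3}
$$

*(c) If (A) fails, the left side of (2) is infinite for every $i$ with $\gamma_0>0$.*

**Remark 1.** Parts (a) and (b) are the assertions of Theorem 3 of Adibi et al. (2025). Their statement omits (A), but part (c) shows that it is false without (A). A Student error $W$ with three degrees of freedom is a counterexample with mean zero and finite variance. Thus Theorem 3 covers every oracle for which the original assertion is true.

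The error in (1) can be controlled uniformly in $i$, so the sample size and the threshold may grow together.

**Corollary 1.** *Assume (A), take $\gamma=\gamma_0$, and let $i=i(h)\to\infty$ as $h\to\infty$. Then $\mathbb E_0[\tau]\ge h$ for all large $h$, and*

$$
L_{\rm WADD}(\tau)\sim L_{\rm CADD}(\tau)\sim\frac{\log h}{D}.
$$

This is the delay of CUSUM with known normalizing constants. It is optimal to first order, since every rule with $\mathbb E_0[T]\ge h$ has delay at least $(1-o(1))(\log h)/D$ under either criterion (Lorden, 1971; Lai, 1998). We quote this classical bound only to interpret the corollary.

### 5.5 Partition Function Estimation

We close with two observations about (A). Neither is needed for the main theorem.

**Remark 2.** Suppose $P_0$ and $P_1$ are positive on the same set, and let $\phi(\beta)=\int P_1^\beta P_0^{1-\beta}$ over that set. The thermodynamic integration oracle draws $\beta$ uniformly from $[0,1]$, draws $X$ from $P_1^\beta P_0^{1-\beta}/\phi(\beta)$, and returns $Y=\log(\tilde P_0(X)/\tilde P_1(X))$. For $s>0$,

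$$
M(s)=\int_0^1\frac{\phi(\beta-s)}{\phi(\beta)}\,d\beta\le\frac{\max\{\phi(-s),1\}}{\int\min\{P_0,P_1\}},
$$

because $\phi$ is convex and $\phi(1)=1$. So (A) holds if $\phi(-s)<\infty$ for some $s>0$. This includes any two nondegenerate Gaussian densities and any two exponential densities, which are the families in the experiments of Adibi et al. (2025).

When (A) fails, a small change to the algorithm recovers the guarantee.

**Proposition 1.** *Replace each oracle output $Y$ by $\min\{Y,i\}$, and take $\gamma=\gamma_0$. Then, without (A), the following hold for all sufficiently large $i$: inequality (2), the bound $\mathbb E_0[\tau]\ge h$, and formula (3) with its denominator reduced by $\gamma_0\mathbb E[(Y-i)^+]=o(1/i)$.*

## SUPPLEMENTARY MATERIALS

### A Proof of Lemma 1

Let $V_n=f(Z(\tau\wedge n))$ and $m=\inf_{z\ge b}f(z)$. The increment $U_n$ is independent of $\mathcal F_{n-1}$. On the event $\{\tau\ge n\}\in\mathcal F_{n-1}$ we have $Z(n-1)<b$, and off this event $V_n=V_{n-1}$. Hence

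$$
\mathbb E[V_n]\le\mathbb E[V_{n-1}]+c\,\mathbb P(\tau\ge n).
$$

By induction these expectations are finite, and

$$
0\le m\,\mathbb P(\tau\le n)\le\mathbb E[V_n]\le f(0)+c\,\mathbb E[\tau\wedge n].
$$

If $\mathbb E[\tau]<\infty$, let $n\to\infty$. If $\mathbb E[\tau]=\infty$, the display forces $c>0$, and the claim is trivial. ∎

### B Proof of Theorem 1

Take $f(z)=e^z\mathbf 1\{z>0\}$. Since $f(x^+)\le e^x$ for every $x$,

$$
\mathbb E_0\big[f((z+U)^+)\big]\le e^z\,\mathbb E_0[e^U]\le e^z\le f(z)+1\qquad(z\ge0).
$$

Lemma 1 gives $e^b\le\mathbb E_0[\tau]$. ∎

### C Proof of Theorem 2

**The worst change point.** Run the recursion from zero on $U_\nu,U_{\nu+1},\dots$, and let $\tau'$ be the number of steps it takes to reach $b$. The update $z\mapsto(z+u)^+$ is nondecreasing and $Z(\nu-1)\ge0$, so $(\tau-\nu+1)^+\le\tau'$. Under $\mathbb E_\nu$, the variable $\tau'$ has mean $\mathbb E_1[\tau]$ and is independent of $\mathcal F_{\nu-1}$, which contains $\{\tau\ge\nu\}$. Thus $L_{\rm WADD}(\tau)$ and $L_{\rm CADD}(\tau)+1$ are at most $\mathbb E_1[\tau]$. Taking $\nu=1$ gives equality in both cases. The same argument applies if one conditions on the past observations alone.

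**Lower bound.** Take $f(x)=\sqrt{x^2+a^2}$ on $\mathbb R$. Then $f(x^+)\le f(x)$, $|f'|\le1$, and $0\le f''\le1/a$. The derivative bounds show that $f(z+u)-f(z)-f'(z)u$ is at most $2|u|$ and at most $u^2/a$. Therefore

$$
\mathbb E_1\big[f((z+U)^+)\big]\le f(z)+f'(z)\mu+r_a\le f(z)+\mu+r_a.
$$

Lemma 1 gives $b\le a+(\mu+r_a)\mathbb E_1[\tau]$.

**Upper bound.** Take the nonincreasing function $f(x)=(b+a-x)^+$. For $0\le z<b$,

$$
f((z+u)^+)\le f(z+\min\{u,a\})=f(z)-\min\{u,a\}\le f(z)-u+\rho_a(u).
$$

The last step uses $\rho_a(u)\ge u$ for $u>a$. Lemma 1, with $c=r_a-\mu<0$, gives $0\le b+a-(\mu-r_a)\mathbb E_1[\tau]$.

This proves (1). Since $U$ is integrable, dominated convergence gives $r_a\to0$ as $a\to\infty$. Choosing $a=\sqrt b$ in (1) yields $\mathbb E_1[\tau]\sim b/\mu$. ∎

### D Proof of Theorem 3

Part (b) is Theorem 2 with $\gamma=\gamma_0$. For the other parts, suppose $\gamma_0>0$, and put $t=1-\gamma_0\in(0,1)$ and $s=\gamma_0/i$. By independence, the left side of (2) is

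$$
\mathbb E_0[e^U]=\left(\int P_1^{1-t}P_0^{t}\right)M(s)^i=\mathbb E_1[e^{-t\ell}]\,M(s)^i.\tag{4}
$$

The first factor is positive, which proves (c).

Now assume (A) and let $i\to\infty$, so that $t,s\to0$. Once $s\le s_0/2$, convexity and Taylor's formula give, respectively,

$$
-\ell\le\frac{e^{-t\ell}-1}{t}\le e^{-\ell}-1,
\qquad
0\le\frac{e^{sW}-1-sW}{s^2}\le\frac{W^2}{2}e^{s_0W^+/2}.
$$

All the bounds are integrable under $\mathbb E_1$, the last because $\sigma^2$ and $M(s_0)$ are finite. The two quotients tend to $-\ell$ and $W^2/2$. Dominated convergence and $\mathbb E[W]=0$ give

$$
\mathbb E_1[e^{-t\ell}]=1-tD+o(t),\qquad M(s)=1+\frac{\sigma^2s^2}{2}+o(s^2).
$$

(The first expansion is the classical convergence of Rényi divergence to $D$; see van Erven and Harremoës, 2014.) Since $tD=(\sigma^2+2\epsilon)/(2i)$ and $is\to1$, taking logarithms in (4) yields

$$
\log\mathbb E_0[e^U]=-\frac{\sigma^2+2\epsilon}{2i}+\frac{\sigma^2}{2i}+o(1/i)=-\frac{\epsilon+o(1)}{i}.\tag{5}
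$$

This is negative for all large $i$, which proves (2). Theorem 1 completes the proof of (a). ∎

### E Proof of Corollary 1

The false alarm bound is Theorem 3(a). For $0<\gamma_0\le1$ we have $|U|\le2\max\{|\ell|,|T_{i,1}-\theta|\}$. Moreover, $\rho_a(u)$ increases with $|u|$ and satisfies $\rho_a(2u)\le4\rho_a(u)$. Hence

$$
r_a\le4\,\mathbb E_1[\rho_a(\ell)]+\frac{4\sigma^2}{a}.
$$

The right side does not depend on $i$ and tends to zero as $a\to\infty$. Apply (1) with $a=\sqrt b$, noting that $\mu=\gamma_0D\to D$. ∎

### F Proof of Proposition 1

Let $W_i=\min\{W,i-\theta\}$ be the error of the capped output, and let $s=\gamma_0/i$. When $i\ge|\theta|$ and $\gamma_0>0$, we have $|W_i|\le|W|$ and $sW_i\le2$. The quotient $(e^{sW_i}-1-sW_i)/s^2$ therefore lies between $0$ and $e^2W^2/2$. It tends pointwise to $W^2/2$ as $i\to\infty$. Since $\mathbb E[W_i]\le0$, dominated convergence gives

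$$
\mathbb E[e^{sW_i}]\le1+\frac{\sigma^2s^2}{2}+o(s^2).
$$

Thus (5) holds as an upper bound, and (2) follows for large $i$.

The post-change mean increment is now $\mu=\gamma_0D-\gamma_0\mathbb E[(Y-i)^+]$, where

$$
i\,\mathbb E[(Y-i)^+]\le\mathbb E[Y^2\mathbf 1\{Y>i\}]\to0.
$$

In particular, $\mu>0$ for large $i$. Sections B and C use only that the increments are independent, are identically distributed within each regime, and satisfy $\mathbb E_0[e^U]\le1$, $\mathbb E_1|U|<\infty$, and $\mu>0$. They therefore give $\mathbb E_0[\tau]\ge h$, and show that both delays are asymptotic to $b/\mu$. ∎
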